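# Asymptotic Normality of the RADISH Estimator: Primitive Conditions and a Sharp Limit on the Historical Sample Size

Claude

*Autonomous unpublished manuscript*

**Summary.** The RADISH design borrows historical controls locally, both when it randomizes participants and when it estimates the treatment effect. Its existing central limit theorem holds the historical sample fixed and assumes that the allocation stays close to that of a design without borrowing. We prove asymptotic normality from conditions on the data alone and allow the historical sample size $N_H$ to grow with the trial size $N$. With $d$ continuous covariates and the recommended bandwidth, the critical size is $N^{(d+4)/(2d+4)}$. For smaller exponents, the Wald test of a constant effect is asymptotically exact however biased the historical controls are. For larger exponents, a vanishing historical bias can drive its Type I error to one. For a fixed historical sample, we find the limit law for all bounded response surfaces. A residual correction removes the smoothing bias and gives valid intervals under heterogeneous effects and heteroskedastic errors.

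**Key words:** Biased coin design; Covariate-adaptive randomization; Historical borrowing; Kernel smoothing; Martingale central limit theorem.

## 1. Introduction

Historical controls can reduce the number of concurrent controls that a trial needs (Pocock, 1976), but they bias the analysis when the two populations differ. Since such differences may depend on covariates, Jin et al. (2023) combined covariate-specific borrowing with the kernel biased coin of Jiang, Ma, and Yin (2018). The RADISH design of Zhang et al. (2026) also accounts for the sampling error of the historical mean.

Theorem 1 of Zhang et al. (2026) states that the Studentized RADISH estimator is asymptotically standard normal for a fixed historical dataset. It rests on high-level conditions. Their (C4) assumes a rate at which the outcome-dependent allocation couples with a concurrent-only oracle, and their (C5) and (C6) assume limits for the oracle weights. Their (C3) assumes negligible smoothing bias. For the implemented bandwidth, (C3) is verified only when the smoother reproduces the conditional means exactly, which with positive weights forces those means to be constant.

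General theory for adaptive designs does not fill these gaps. Zhang et al. (2007) and Fang and Ma (2026) treat rules driven by finite-dimensional parameters and features. The central limit theorems of Aletti, Ghiglietti, and Rosenberger (2018) use finitely many strata. Jiang et al. (2018) study allocation that does not depend on outcomes, and Lin and Han (2022) analyze linear-smoother estimators under independent sampling. Borrowing is known to conflict with strict Type I error control (Kopp-Schneider, Calderazzo, and Wiesenfarth, 2020), but that result does not say how much history a given local procedure tolerates.

We analyze the RADISH allocation directly, for independent covariates with compact support. Theorem 1 dispenses with (C3)–(C6) and with homoskedasticity, and it permits a growing history. Theorems 2 and 3 identify the exponent of $N_H$ at which Wald inference breaks down.

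Several of our tools have earlier sources. Linearizing a biased coin into a martingale goes back to Smith (1984). Squared kernel imbalance is the criterion studied by Ma et al. (2024), and conjugation by exponential weights is the method of Davies (1987). The residual correction is the usual augmentation of g-computation (Robins, Rotnitzky, and Zhao, 1994; Guo and Basse, 2023; Bannick et al., 2023).

Section 2 recalls the design and states the general theorem. Section 3 gives the threshold, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2. Methodology: The RADISH Design and Its Limit Law

### 2.1 Notation and Overview

The historical controls are $\mathcal D_H=\{(X_j^H,Y_j^H)\}_{j\le N_H}$. Trial participants $(X_i,Y_i(0),Y_i(1))$ are independent and identically distributed, and $X_i$ has law $P$ with compact support $\mathcal X\subset\mathbb R^d$. Write $Y_i(z)=\mu_z(X_i)+\varepsilon_i(z)$, where the error has conditional mean zero and variance $\sigma_z^2(X_i)$. We observe $Y_i=Y_i(Z_i)$, and arm $z$ has final size $N_z$. Put $\mu_\pm=\mu_1\pm\mu_0$ and $\sigma_+^2=\sigma_0^2+\sigma_1^2$. The estimand is $\Delta_N=N^{-1}\sum_i\mu_-(X_i)$.

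For bandwidths $h_1,\dots,h_d$, let $\|x\|_h^2=\sum_i x_i^2/h_i^2$ and $K(x,y)=\exp(-\|x-y\|_h^2/2)$. RADISH uses Scott's rule, in which $h_i$ is $N_H^{-1/(d+4)}$ times the historical standard deviation of covariate $i$.

### 2.2 Stages I and II: Historical Reference and Randomization

Let $S_{H,j}(x)\propto K(x,X_j^H)$ sum to one, and let $\theta(x)$ and $\hat\sigma_H^2(x)$ be the resulting weighted mean and variance of the $Y_j^H$. The reference variance is $\hat\tau_H^2(x)=\hat\sigma_H^2(x)\sum_jS_{H,j}(x)^2$.

After $n$ participants, the arm masses are $M_{z,n}(x)=\sum_{i\le n,\,Z_i=z}K(x,X_i)$, with total $M_n=M_{0,n}+M_{1,n}$. Let $\bar Y_{0,n}(x)$ and $\hat\sigma_{0,n}^2(x)$ be the kernel-weighted control mean and variance. Define
$$
n^{\rm eff}_{0,n}(x)=\frac{M_{0,n}(x)^2}{\sum_{i\le n,\,Z_i=0}K(x,X_i)^2},\qquad
\hat\tau_{0,n}^2=\frac{\hat\sigma_{0,n}^2}{\max(n_{0,n}^{\rm eff},5)},\qquad
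\mathrm{SE}_n^2=\hat\tau_H^2+\hat\tau_{0,n}^2 .
$$
With $\mathsf D(t)=[-\log\{2\Phi(-|t|)\}-1]_+$, the local conflict score is $D_n=\mathsf D\{(\theta-\bar Y_{0,n})/\mathrm{SE}_n\}$. During a burn-in of fixed length, $\phi_n=1/2$. Afterwards participant $n+1$ is treated with probability $\phi_n(X_{n+1})$, where
$$
\phi_n=\frac{(R_n^AM_{0,n})^2}{(R_n^AM_{0,n})^2+M_{1,n}^2},\qquad
R_n^A=1+\frac{\hat\tau_{0,n}^2}{\mathrm{SE}_n^2}e^{-D_n}.
$$
We take $R_n^A=1$ while the control arm is empty.

### 2.3 Stage III: Final Estimation and Inference

Let $D^G$ be $\mathsf D$ evaluated at the unpooled two-sample $t$ statistic comparing historical and concurrent controls. Set
$$
D^F=D_N+(1-e^{-D_N})D^G,\qquad R^F=1+\frac{\hat\tau_{0,N}^2}{\mathrm{SE}_N^2}e^{-D^F},\qquad W=1-\frac1{R^F}.
$$
With $\hat\mu_z$ the kernel-weighted outcome mean in arm $z$, the RADISH estimator is
$$
\widehat\Delta_N=\frac1N\sum_{i=1}^N\{\hat\mu_1-(1-W)\hat\mu_0-W\theta\}(X_i).
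$$
Let $a_1$, $-a_0$, and $-a_H$ be the coefficient vectors of the treated, control, and historical outcomes in this formula. Let $a_0^C$ be $a_0$ computed with $W=0$. For $z\in\{0,1,H\}$, let $S_{zz}$ be the row-normalized kernel matrix of source $z$ and $\mathbf Y_z$ its outcome vector, and put
$$
\hat\sigma_z^2=\frac{\|(I-S_{zz})\mathbf Y_z\|_2^2}{\max(\|I-S_{zz}\|_F^2,1)}.
$$
The reported variance is
$$
\widehat V_N=\hat\sigma_1^2\|a_1\|_2^2+\max\{\hat\sigma_0^2\|a_0\|_2^2+\hat\sigma_H^2\|a_H\|_2^2,\ \hat\sigma_0^2\|a_0^C\|_2^2\}.
$$
We set the numerical floors of $10^{-12}$ in the published algorithm to zero. A fixed floor under $\widehat V_N$ would rule out any nondegenerate limit. The floor on the tail probability is treated in Section S2.6.

We also study a corrected estimator. Let $\bar\varepsilon_z$ be the mean of the residuals $Y_i-\hat\mu_z(X_i)$ in arm $z$, and let $\tilde\varepsilon\in\mathbb R^N$ hold these residuals centered within arm. With $S_{ij}=K(X_i,X_j)/M_N(X_i)$ and $t^A=\exp(A\log t)$, define
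$$
\widetilde\Delta_N=\widehat\Delta_N+\bar\varepsilon_1-\bar\varepsilon_0,\qquad
\widetilde V_N=\frac4{N^2}\int_0^1\|t^{2S^\top}\tilde\varepsilon\|_2^2\,dt .
$$

The history is treated as deterministic. The history, bandwidths, and distributions may depend on $N$, as may the numbers $k$, $m$, and $\omega$ below. The constants $c,C>0$ and $q$ may not.

**(A1) Covariates.** For some $k\ge1$, the function $f(x)=\int K(x,y)\,dP(y)$ satisfies $c/k\le f\le C/k$ on $\mathcal X$.

**(A2) Outcomes.** For some $q>2$, $\mathbb E\{|Y(z)|^q\mid X\}\le C$ and $\sigma_z^2\ge c$. Let $0\le\omega\le C$ satisfy $|\mu_z(x)-\mu_z(y)|\le\omega e^{\|x-y\|_h}$ on $\mathcal X$.

**(A3) Historical precision.** For some $m\ge k$ and all $x\in\mathcal X$,
$$
\hat\tau_H^2(x)\ge ck/m,\qquad \hat\sigma_H^2\le C(k/m)\textstyle\sum_jK(x,X_j^H).
$$

**(A4) Response surfaces.** One of the following holds.

- (a) $\omega m(\log N)^{2+d/2}=o(N^{1/2})$.
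- (b) $\mathcal X=[0,1]^d$, $P$ has a $C$-Lipschitz density bounded below by $c$, the $\mu_z$ have $C$-Lipschitz gradients, and $q\ge4$. Every $h_i$ is of order $h=m^{-1/(d+4)}$, and $m\le N^\gamma$ for a fixed $\gamma<\gamma_d:=(d+4)/(2d+4)$. In this case we take $\omega\asymp h$.

Thus $k$ counts kernel neighborhoods, and $m$ is an effective historical sample size. Condition (A3) holds with $m=N_H$ if $\sum_jK(x,X_j^H)$ and $\sum_jK(x,X_j^H)^2$ are of order $N_H/k$, the local variance $\hat\sigma_H^2(x)$ is bounded below, and $\hat\sigma_H^2$ is bounded. No condition refers to the allocation path or requires $\theta$ to be near $\mu_0$.

Write $\|\cdot\|$ for the norm of $L^2(P)$. The population smoother and its adjoint are
$$
\mathcal SF(x)=\int\frac{K(x,y)}{f(x)}F(y)\,dP(y),\qquad
\mathcal TF(y)=\int\frac{K(x,y)}{f(x)}F(x)\,dP(x).
$$
Let $u=\mathcal T1$ and $r=\mu_+u-\mathcal T\mathcal S\mu_+$. Let $\tilde r_z$ be $\mu_z-\mathcal S\mu_z$ centered under $P$, and put $\tilde r=\tilde r_0+\tilde r_1$. Define
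$$
\mathcal V(F)=\int_0^1\|t^{2\mathcal T}F\|^2dt,\qquad
B_N=\frac1N\sum_{i,j}S_{ij}\{\mu_-(X_j)-\mu_-(X_i)\},
$$
$$
v_N=2\!\int\! u^2\sigma_+^2\,dP+\mathcal V(r),\qquad
\tilde v_N=2\!\int\!\sigma_+^2\,dP+\mathcal V(\tilde r),
$$
$$
v_N^W=2\|u\|^2\Big\{\int\sigma_+^2\,dP+\sum_{z=0}^1\|\mu_z-\mathcal S\mu_z\|^2\Big\}.
$$
The smoothing bias $B_N$ is exactly zero when the treatment effect is constant. Conditional convergence below means that the conditional distribution function given $(\mathcal D_H,X_{1:N})$ converges in probability.

**Theorem 1 (Asymptotic normality under primitive conditions).** *Suppose (A1)–(A4) hold and $mk=o(N)$. Then, conditionally,*
$$
\frac{\sqrt N(\widehat\Delta_N-\Delta_N-B_N)}{\sqrt{v_N}}\xrightarrow{d}\mathcal N(0,1),\qquad
\frac{\sqrt N(\widetilde\Delta_N-\Delta_N)}{\sqrt{\tilde v_N}}\xrightarrow{d}\mathcal N(0,1).
$$
*Moreover,*
$$
N\widehat V_N=v_N^W+o_p(1),\qquad N\widetilde V_N=\tilde v_N+\|\tilde r_1-\tilde r_0\|^2+o_p(1).\tag{1}
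$$
*Hence $\widetilde\Delta_N\pm z_{1-\alpha/2}\widetilde V_N^{1/2}$ has limiting conditional coverage at least $1-\alpha$, with equality for a constant effect.*

The term $\mathcal V$ is the contribution of chance covariate imbalance. For an eigenfunction of $\mathcal T$ with eigenvalue $\lambda$, it equals $\|F\|^2/(1+4\lambda)$. At $\lambda=1$ this gives Smith's (1984) factor $1/5$ for the same coin without covariates.

**Corollary 1 (Fixed history).** *Fix a bandwidth, a history with nonconstant outcomes, a compactly supported $P$, and an outcome law satisfying (A2). Then all conclusions of Theorem 1 hold, and $B_N\to\int(\mathcal S\mu_--\mu_-)\,dP$ in probability. If the $\mu_z$ and $\sigma_z^2$ are constant, then conditionally $(\widehat\Delta_N-\Delta_N)/\widehat V_N^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*

The last statement is the conclusion of Zhang et al. (2026) with no assumption on the allocation. For other response surfaces the correction can be necessary. If $X$ is Bernoulli$(a)$ and $\mu_-(x)=x$, then
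$$
B_N\xrightarrow{p}a(1-a)K(0,1)\{1/f(0)-1/f(1)\}.
$$
Thus $\widehat\Delta_N$ is inconsistent for $a\in(0,1)\setminus\{1/2\}$, while the corrected interval remains valid.

Theorem 1 also covers large histories when $P$ is a fixed law on finitely many points. There $k=1$, and bandwidths of order $N_H^{-1/(d+4)}$ make $\omega N_H$ bounded. If (A3) holds with $m=N_H$, the only growth restriction is $N_H=o(N)$.

## 3. The Historical Sample Size under Scott's Rule

### 3.1 Validity below the Threshold

With continuous covariates, Scott's rule gives $k\asymp N_H^{d/(d+4)}$. The requirement $N_Hk=o(N)$ then reads $N_H=o(N^{\gamma_d})$.

**Theorem 2 (Wald inference with a growing history).** *Let $P$ have a fixed positive Lipschitz density on $[0,1]^d$. Let $N_H\to\infty$ and $h_i\asymp N_H^{-1/(d+4)}$, and assume (A2) and (A3) with $m=N_H$. Suppose that either*

1. *the $\mu_z$ are constant and $N_H=o(N^{\gamma_d})$; or*
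2. *the $\mu_z$ have $C$-Lipschitz gradients, $q\ge4$, and $N_H\le N^\gamma$ for some $\gamma<\gamma_d$.*

*Then $N\widehat V_N=2\int\sigma_+^2dP+o_p(1)$ and, conditionally,*
$$
\frac{\widehat\Delta_N-\Delta_N-B_N}{\widehat V_N^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad
\frac{\widetilde\Delta_N-\Delta_N}{\widehat V_N^{1/2}}\xrightarrow{d}\mathcal N(0,1).
$$

In particular, the unmodified RADISH interval is asymptotically exact for a constant effect, even with a nonconstant prognostic surface and heteroskedastic errors. The exponent $\gamma_d=1/2+1/(d+2)$ equals $5/6$, $3/4$, and $2/3$ for $d=1,2,4$. By comparison, (C4) of Zhang et al. (2026) requires the average of $\hat\tau_{0,N}^2/\mathrm{SE}_N^2$ to be $o_p(N^{-1/2-1/q})$. When that ratio is of order $N_H/N$, their condition excludes every $N_H\ge N^{1/2}$.

### 3.2 Type I Error at and above the Threshold

Let $t_0\approx0.90$ solve $2\Phi(-t_0)=e^{-1}$. For a standard normal $\xi$, put
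$$
J(\beta)=\mathbb E\big[(\beta+\xi)\mathbf 1\{|\beta+\xi|\le t_0\}\big].
$$
For $\beta>0$ we have $J(\beta)>0$, because the density of $\beta+\xi$ is larger at $t$ than at $-t$ for every $t>0$.

**Theorem 3 (Sharpness).** *Let trial and historical covariates be uniform on $[0,1]^d$, let $Y(z)\mid X\sim\mathcal N(0,1)$, and use Scott's rule. Let $N_H\to\infty$ with $N_H=O(N)$. Put $k=(3/\pi)^{d/2}N_H^{d/(d+4)}$ and $m=N_H/\sigma_N^2$, where $\sigma_N>0$ is such that $m/k\to\infty$ and $m/N\to0$. For fixed $\beta>0$, draw the historical controls independently with*
$$
Y^H\mid X^H\sim\mathcal N\{\beta(k/m)^{1/2},\sigma_N^2\}.
$$
*Then, for a sequence $\xi_N^*\xrightarrow{d}\mathcal N(0,1)$,*
$$
\widehat\Delta_N/\widehat V_N^{1/2}=\xi_N^*-(mk/N)^{1/2}\{J(\beta)+o_p(1)\}.
$$

Take $\sigma_N=1$ and $N_H=o(N)$, so that the historical bias vanishes at rate $N_H^{-2/(d+4)}$. The level-$\alpha$ Wald test then behaves as follows.

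| Limit of $N_H/N^{\gamma_d}$ | Limiting Type I error |
|---|---|
| $0$ | $\alpha$ |
| positive and finite | strictly between $\alpha$ and $1$ |
| $\infty$ | $1$ |

These histories satisfy (A3) with probability tending to one. The growth condition in case 1 of Theorem 2 therefore cannot be weakened, and the exponent in case 2 is optimal.

The failure also reaches $N_H=N$. For every $\epsilon>0$, some fixed historical standard deviation $\sigma$ gives Type I error eventually above $1-\epsilon$. Otherwise a diagonal sequence with $\sigma_N\to\infty$ and $\sigma_N^2=o\{\min(k,N/k)\}$ would contradict Theorem 3.

## 4. Discussion

The threshold arises because a shift of one local standard error escapes the local conflict score in a positive fraction of neighborhoods. The marginal score detects the shift, but it receives zero weight wherever the local score is zero. The resulting biases persist when averaged over neighborhoods, whereas the noise averages out. The constant is small, with $J(1)\approx0.10$, so the asymptotic failure is compatible with the mild inflation that Zhang et al. (2026) report at $N=200$.

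Our conditions require independent, bounded covariates. They exclude the normal covariate simulated by Zhang et al. (2026), whose high-level conditions place no explicit restriction on the support. For nonconstant smooth means we determine the exponent but do not treat $N_H=N^{\gamma_d-o(1)}$. In the range of Theorem 1, borrowing has no first-order effect on the variance. The limit law for exactly compatible controls with $N_H\asymp N$ remains open.

# Supplementary Material

## Section S1. Overview

Section S2.2 shows that both arms receive a positive share of every neighborhood and that the local imbalance is small. Section S2.3 linearizes the estimators, and Section S2.4 converts the linear terms into martingales. Section S2.5 treats the variance estimators. Sections S2.6 and S2.7 prove the theorems.

## Section S2. Asymptotic Theory and Proofs

### S2.1 Asymptotic Framework

Throughout, assume (A1)–(A3), $m=o(N)$, and $k\le N^{1-c}$. Fix $p\in(1,2)$ with $2p\le q$. Under (A4b), $p$ will be taken close to $2$. Put
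$$
\ell=\log N,\quad \Lambda=\ell^{1+d/2},\quad \nu^2=\frac kN,\quad \chi_n^2=\frac kn+\Big(\frac mn\Big)^p,\quad \chi=\chi_N,\quad \kappa=\chi\nu+\omega\chi^2 .
$$
The symbol $\lesssim$ hides constants independent of $N$. Stochastic orders are unconditional on $X_{1:N}$. By Markov's inequality, an $o_p(1)$ term does not affect conditional convergence.

Generate $Z_j=\mathbf 1\{U_j\le\phi_{j-1}(X_j)\}$ from independent uniforms $U_j$, continuing past $N$ when convenient. Define
$$
s_j=2Z_j-1,\qquad \psi_n=2\phi_n-1,\qquad \bar s_j=\psi_{j-1}(X_j),\qquad s_j^\circ=s_j-\bar s_j .
$$
Given $X_{1:N}$, the $s_j^\circ$ are martingale differences.

Distances and balls refer to $\|\cdot\|_h$. By (A1), a unit ball centered in $\mathcal X$ has mass $O(1/k)$. A covering argument gives $P\{B(x,t)\}\lesssim t^d/k$ for $t\ge1$, and hence
$$
\int e^{-\eta\|x-y\|_h}\,dP(y)\lesssim\eta^{-d}/k,\qquad 0<\eta\le1.\tag{S1}
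$$
Since $f\ge c/k$, there is then a constant $L$ with $P\{B(x,L)\}\gtrsim1/k$ for $x\in\mathcal X$. By packing, $\mathcal X$ is covered by $O(k)$ balls of radius $2L$ centered in $\mathcal X$. We call them cells.

Let $\bar K(x,y)=e^{-\|x-y\|_h}$ and $\varpi_j=\{2N/(j+k)\}^{p/2}$ for $j\le N$. Then $1\le\varpi_j\le(2N/k)^{p/2}$ and $\sum_j\varpi_j\lesssim N$. Let $\Omega$ be the event
$$
M_N(x)\ge cN/k,\qquad \sum_{j\le N}\varpi_j\bar K(x,X_j)\le CN/k\qquad\text{for all }x\in\mathcal X.\tag{S2}
$$
Apply Chernoff's bound to the count in each cell and to the weighted sum at each cell center. For suitable constants this gives $\Pr(\Omega^c)\lesssim k\exp\{-c(N/k)^{1-p/2}\}\to0$. The event $\Omega$ depends only on the covariates.

### S2.2 Local Balance of the Allocation

Let $\delta_n=(M_{1,n}-M_{0,n})/M_n$, with $\delta_0=0$, and $\rho_n=|\psi_n+2\delta_n/(1+\delta_n^2)|$. After the burn-in, $\psi_n=\tanh\log(R_n^AM_{0,n}/M_{1,n})$, which equals $-2\delta_n/(1+\delta_n^2)$ when $R_n^A=1$. Thus $\rho_n\le R_n^A-1\le\hat\tau_{0,n}^2/\hat\tau_H^2$ after the burn-in, and $\rho_n\le1$ always. Since $|\delta_n|\le1$,
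$$
\psi_n\delta_n\le\tfrac12(\rho_n^2-\delta_n^2),\qquad |\psi_n|\le2|\delta_n|+\rho_n,\qquad |\psi_n+2\delta_n|\le2\delta_n^2+\rho_n.\tag{S3}
$$

**Lemma S1 (Both arms occupy every neighborhood).** *For each cell $B$ and $n\ge1$,*
$$
\Pr\Big\{\min_z\inf_{x\in B}M_{z,n}(x)<cn/k\Big\}\le Ce^{-cn/k}.
$$
*Moreover, $\sup_{x\in\mathcal X}\mathbb E\rho_n(x)^p\lesssim(m/n)^p$.*

*Proof.* For the first claim we may assume that $n/k$ is large and $n/2$ exceeds the burn-in. Let $x_0$ be the center of $B$. Outside an event of probability $Ce^{-cn/k}$, Chernoff's bound gives $\sum_{j\le n}\bar K(x_0,X_j)\lesssim n/k$ and at least $c_1n/k$ indices with $X_j\in B$ in each of the groups
$$
\{j\le n/2\},\qquad\{n/2<j\le n,\ U_j\le1/2\},\qquad\{n/2<j\le n,\ U_j>1/2\}.
$$
For $x,y\in B$, the Gaussian kernel satisfies
$$
K(y,t)^2=e^{\|x-y\|_h^2}K(x,t)K(2y-x,t)\lesssim K(x,t)\bar K(x_0,t).
$$
Cauchy–Schwarz therefore gives $M_{z,n}(y)^2\lesssim(n/k)M_{z,n}(x)$.

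Suppose $M_{z,n}(x)<\epsilon n/k$ for some $x\in B$. For $y\in B$ and $n/2<j\le n$, we then have $M_{z,j-1}(y)\lesssim\sqrt\epsilon\,n/k$, whereas $M_{j-1}(y)\ge e^{-8L^2}c_1n/k$. For small $\epsilon$, the other arm has at least twice the mass of arm $z$ at $y$. Because $1\le R^A_{j-1}\le2$, arm $z$ is then chosen with probability at least $1/2$. All members of $B$ in one of the last two groups thus enter arm $z$. Hence $M_{z,n}(x)\ge e^{-8L^2}c_1n/k$, a contradiction for small $\epsilon$.

For the second claim, let $\Xi_n(x)=(k/n)\sum_{j\le n}K(x,X_j)Y_j(0)^2$. Since $K\le1$, we have $n^{\rm eff}_{0,n}\ge M_{0,n}$. This fact and Jensen's inequality give, respectively,
$$
\hat\tau_{0,n}^2\lesssim\frac kn\,\Xi_n\ \text{ when }M_{0,n}\ge\frac{cn}k,\qquad
\mathbb E(\Xi_n^p\mid X_{1:n})\lesssim\Big(\frac{kM_n}n\Big)^p.\tag{S4}
$$
For $n\ge k$ after the burn-in, (A3) now yields $\mathbb E\rho_n^p\lesssim(m/n)^p+e^{-cn/k}\lesssim(m/n)^p$. For the remaining $n$, use $\rho_n\le1$. ∎

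By a union bound over cells, $\min_z\inf_{\mathcal X}M_{z,N}\ge cN/k$ with probability tending to one. Bounds on terminal quantities are understood on this event and $\Omega$.

**Lemma S2 (Weighted energy bound).** *Let $w>0$ with $\log w$ being $\eta$-Lipschitz, $0\le\eta\le1$. Then*
$$
\sum_{n\le t<2n}\mathbb E\int w^2\delta_t^2\,dP\lesssim n(\eta^2+\chi_n^2)\int w^2\,dP .
$$
*Consequently,*
$$
\sum_{n<N}\mathbb E\int(\delta_n^2+\psi_n^2)\,dP\lesssim k\ell+m,\qquad
\frac1N\sum_{j\le N}\frac{\mathbb E\bar s_j^2}{\varpi_j}\lesssim\chi^2.\tag{S5}
$$

*Proof.* The kernel is positive definite, so $Q_t=\sum_{i,j\le t}s_is_jw(X_i)w(X_j)K(X_i,X_j)\ge0$. Its increment is
$$
Q_{t+1}-Q_t=\big[w^2\{2s_{t+1}(M_t\delta_t+\Gamma_t)+1\}\big](X_{t+1}),
$$
where $\Gamma_t(x)=\sum_{i\le t}s_iK(x,X_i)\{w(X_i)/w(x)-1\}$. The last factor is at most $\eta\|x-X_i\|_he^{\|x-X_i\|_h}$ in absolute value. Cauchy–Schwarz gives $\Gamma_t^2\lesssim\eta^2M_t\bar M_t$, with $\bar M_t=\sum_{i\le t}\bar K(\cdot,X_i)$. By (S3) and Young's inequality,
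$$
2\psi_t(M_t\delta_t+\Gamma_t)\le-\tfrac12M_t\delta_t^2+2M_t\rho_t^2+C\eta^2\bar M_t .
$$
Since $\mathrm{Var}\,M_t\le\mathbb EM_t=tf$, both $\mathbb E(M_t-2tf)_+$ and $\mathbb E(tf/2-M_t)_+$ are at most one. As $\delta_t^2,\rho_t^2\le1$, we may replace $M_t$ by constant multiples of $t/k$ at a bounded cost in expectation. Lemma S1 and (S1) then give, for $t\ge1$,
$$
\mathbb E(Q_{t+1}-Q_t)\le-\frac{ct}k\,\mathbb E\!\int\! w^2\delta_t^2dP+C\Big\{\frac tk\Big(\frac mt\Big)^p+\frac{\eta^2t}k+1\Big\}\int\! w^2dP .
$$
Sum over $t<2n$, and use $\mathbb EQ_1=\int w^2dP$, $Q_{2n}\ge0$, and $p<2$. This proves the first claim.

With $w=1$, that claim, (S3), and Lemma S1 bound the sum of $\mathbb E\int(\delta_t^2+\psi_t^2)dP$ over $n\le t<2n$ by $Cn\min(1,\chi_n^2)$. Summing over dyadic $n$ proves the first part of (S5). In the second part, blocks with $n\le k$ contribute $O(k/N)$. The others contribute at most $C\sum_n(n/N)^{1+p/2}\chi_n^2\lesssim\chi^2$, by summing two geometric series. ∎

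### S2.3 Linear Expansion of the Estimators

For vectors in $\mathbb R^N$, let $\langle y,y'\rangle=N^{-1}\sum_jy_jy_j'$, with norm $\|\cdot\|_N$, and let $\|y\|_*^2=N^{-1}\sum_j\varpi_jy_j^2\ge\|y\|_N^2$. Functions are identified with their values at $X_{1:N}$. Products and ratios of vectors are entrywise.

Call a matrix $A$ *local* if it depends only on $X_{1:N}$ and $|A_{ij}|\lesssim(k/N)\bar K(X_i,X_j)$ on $\Omega$. Call $e$ a *noise vector* if, given $X_{1:N}$, its entries are martingale differences in enrollment order with bounded conditional variances. Examples are $s^\circ$ and $e_z=\{\mathbf 1(Z_j=z)\varepsilon_j(z)\}_j$.

**Lemma S3 (Smoothing bounds).** *Let $A$ be local, $e$ a noise vector, and $y$ a vector determined by $X_{1:N}$.*

- *(a) $\|Ae\|_*=O_p(\nu)$ and $\|As\|_*=O_p(\chi)$.*
- *(b) $\langle s,Ae\rangle=O_p(\chi\nu)$ and $\langle s,As\rangle=O_p(\chi^2)$.*
- *(c) $\langle s,y\rangle=O_p(\chi)\|y\|_*$ and $\langle e,y\rangle=O_p(N^{-1/2})\|y\|_*$.*
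- *(d) If $F$ is deterministic and $|F|\lesssim k\bar K$, the vector with entries $N^{-1}\sum_jF(X_i,X_j)-\int F(X_i,x)\,dP(x)$ has $\|\cdot\|_*$-norm $O_p(\nu)$.*

*Proof.* By (S2), the row and column sums of $|A|$, weighted by $\varpi$, are bounded. In particular, $A$ has bounded operator norm and $\sum_jA_{ij}^2\lesssim\nu^2$. Martingale orthogonality given $X_{1:N}$ bounds $Ae$ and $\langle e,y\rangle$ as stated. By Cauchy–Schwarz and (S5),
$$
\|A\bar s\|_*^2\le\frac1N\sum_i\varpi_i\Big(\sum_j|A_{ij}|\varpi_j\Big)\Big(\sum_j|A_{ij}|\frac{\bar s_j^2}{\varpi_j}\Big)\lesssim\frac1N\sum_j\frac{\bar s_j^2}{\varpi_j}=O_p(\chi^2).
$$
Also $|\langle\bar s,y'\rangle|\le O_p(\chi)\|y'\|_*$ simultaneously for all vectors $y'$. Since $s=s^\circ+\bar s$, (a) and (c) follow.

The diagonal part of $\sum_{i,j}s_i^\circ A_{ij}e_j$ is $O_p(k)$. Each off-diagonal triangle is a martingale in the larger index, with variance at most $C\sum_{i,j}A_{ij}^2\lesssim k$. Hence $\langle s^\circ,Ae\rangle=O_p(\nu^2)$. Part (b) follows from (a) and the identities
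$$
\langle s,Ae\rangle=\langle\bar s,Ae\rangle+\langle s^\circ,Ae\rangle,\qquad
\langle s,As\rangle=\langle\bar s,As+A^\top s^\circ\rangle+\langle s^\circ,As^\circ\rangle .
$$
For (d), condition on $X_i$. By independence and (S1), entry $i$ has second moment $O(k/N)$. ∎

Let $\widehat\Delta_N^C$ and $\widetilde\Delta_N^C$ be the two estimators computed from the actual assignments with $W=0$.

**Proposition S1 (Expansion).** *We have*
$$
\widehat\Delta_N^C-\Delta_N-B_N=2\langle u,e_1-e_0\rangle+\langle s,r\rangle+O_p(\kappa),\tag{S6}
$$
$$
\widetilde\Delta_N^C-\Delta_N=2\langle1,e_1-e_0\rangle+\langle s,\tilde r\rangle+O_p(\kappa),\tag{S7}
$$
$$
\widehat\Delta_N-\widehat\Delta_N^C=\widetilde\Delta_N-\widetilde\Delta_N^C=-\langle W,\theta-\hat\mu_0\rangle=O_p(\sqrt{mk}/N).\tag{S8}
$$

*Proof.* Put $\varsigma_z=2z-1$ and
$$
A_{ij}=\frac{K(X_i,X_j)}{Nf(X_i)},\qquad (A_z)_{ij}=A_{ij}\{\mu_z(X_j)-\mathcal S\mu_z(X_i)\}.
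$$
By (A2) and (S1), $|\mathcal S\mu_z-\mu_z|\lesssim\omega$. Thus $A$ is local and $A_z$ is $\omega$ times a local matrix. Using $\mathbf 1(Z_j=z)=(1+\varsigma_zs_j)/2$, we obtain $\hat\mu_z-\mathcal S\mu_z=y_z/G_z$, where
$$
y_z=2Ae_z+A_z1+\varsigma_zA_zs,\qquad G_z=A1+\varsigma_zAs=\frac{2M_{z,N}}{Nf}.
$$
Lemma S1 gives $G_z\ge c$. Lemma S3 gives $\|A1-1\|_*=O_p(\nu)$, $\|G_z-1\|_*=O_p(\chi)$, $\|A_z1\|_*=O_p(\omega\nu)$, and $\|y_z\|_*=O_p(\nu+\omega\chi)$. Therefore
$$
\|\hat\mu_z-\mathcal S\mu_z\|_N=O_p(\nu+\omega\chi),\qquad
\langle1,|\hat\mu_z-\mathcal S\mu_z-y_z|\rangle=O_p(\kappa).\tag{S9}
$$
Likewise, $S\mu_z-\mathcal S\mu_z=A_z1/A1$ differs from $A_z1$ by $O_p(\omega\nu^2)$ in mean absolute value. The left side of (S6) is thus
$$
\sum_z\varsigma_z\langle1,\hat\mu_z-S\mu_z\rangle=2\langle A^\top1,e_1-e_0\rangle+\langle s,(A_0+A_1)^\top1\rangle+O_p(\kappa).
$$
By Lemma S3(d), $\|A^\top1-u\|_*=O_p(\nu)$ and $\|(A_0+A_1)^\top1-r\|_*=O_p(\omega\nu)$. Part (c) now gives (S6).

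For (S7), put $F_z=\mu_z-\hat\mu_z$. Direct rearrangement gives
$$
\widetilde\Delta_N^C-\Delta_N=\sum_z\frac N{2N_z}\big\{2\varsigma_z\langle1,e_z\rangle+\langle s,F_z\rangle-\langle s,1\rangle\langle1,F_z\rangle\big\}.
$$
Lemma S3 yields $\langle s,y_z\rangle=O_p(\kappa)$ and $\langle s,1\rangle=O_p(\chi)$. By (S9), $\langle1,F_z\rangle=\int(\mu_z-\mathcal S\mu_z)dP+O_p(\nu+\omega\chi)$. Using (S9) again, the braces equal $2\varsigma_z\langle1,e_z\rangle+\langle s,\tilde r_z\rangle+O_p(\kappa)$, which is $O_p(\nu+\omega\chi)$. Since $N/(2N_z)=1+O_p(\chi)$, (S7) follows.

Finally, $D^F\ge D_N$ and $\sup_t|t|e^{-\mathsf D(t)}<\infty$. Hence
$$
W|\theta-\hat\mu_0|\lesssim\hat\tau_{0,N}^2/\hat\tau_H\lesssim\Xi_N\sqrt{mk}/N.\tag{S10}
$$
By (S4), $\Xi_N(X_i)$ has bounded conditional $p$th moment on $\Omega$, which proves (S8). ∎

### S2.4 Central Limit Theorem

We first record bounds that hold under (A4b). Let $b(x)$ be the distance from $x$ to the boundary of the cube, $p_X$ the density, and $I_h=(2\pi)^{d/2}h_1\cdots h_d$. Then $k\asymp h^{-d}$ and $\int e^{-\eta b}dP\lesssim h/\eta$. The Gaussian tail outside $B\{x,b(x)\}$ is $O(e^{-b(x)})$, even with a polynomial factor. Together with $f\asymp I_h$, this gives $p_X/f=I_h^{-1}\{1+O(h+e^{-b})\}$.

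Expand $\mu_z$ to first order in the integrals defining $\mathcal S\mu_z-\mu_z$ and $\mu_zu-\mathcal T\mu_z$. The linear term integrates to zero against the Gaussian kernel over the inscribed ball. Using $e^{-b(x)}\le e^{-b(y)}e^{\|x-y\|_h}$, both functions are $O(h^2+he^{-b})$, and $\mathcal T$ preserves this bound. Since $r=(\mu_+u-\mathcal T\mu_+)+\mathcal T(\mu_+-\mathcal S\mu_+)$,
$$
|u-1|\lesssim h+e^{-b},\qquad |\mu_z-\mathcal S\mu_z|+|r|+|\tilde r|\lesssim h^2+he^{-b}.\tag{S11}
$$
The bound $m\le N^\gamma$ and the moment condition were not used here.

The operator $\mathcal S$ is a reversible Markov operator with a positive definite kernel, and $\mathcal T=f\mathcal Sf^{-1}$. Hence $\mathcal T$ is self-adjoint, with spectrum in $[0,1]$, for the norm $\|F\|_\diamond^2=\int F^2/(kf)\,dP$. By (A1) this norm is equivalent to $\|\cdot\|$. In particular, $\mathcal V(F)\lesssim\|F\|^2$. As $u$ is bounded and $\int u\,dP=1$, the quantities $v_N$, $\tilde v_N$, and $v_N^W$ stay away from zero and infinity.

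**Lemma S4 (Martingale approximation of the imbalance).** *Assume (A4), and let $F\in\{r,\tilde r\}$. Define $g_N=F$ and $g_n=(I-2\mathcal T/n)g_{n+1}$ for $1\le n<N$. Then $\max_n\|g_n\|_\infty\lesssim\Lambda\omega$, $N^{-1}\sum_n\|g_n\|^2=\mathcal V(F)+o(1)$, and*
$$
\sum_{j\le N}s_jF(X_j)=\sum_{j\le N}s_j^\circ g_j(X_j)+o_p(\sqrt N).
$$

*Proof.* Uniformly over $\lambda\in[0,1]$ and $(n-1)/N<t\le n/N$,
$$
\prod_{j=n}^{N-1}(1-2\lambda/j)=t^{2\lambda}+O(1/n).
$$
Indeed, each factor has modulus at most one and differs from $\{j/(j+1)\}^{2\lambda}$ by $O(j^{-2})$. The spectral theorem now proves the claim about $\mathcal V(F)$.

For pointwise bounds, fix $y\in\mathcal X$ and let $w(x)=e^{-\|x-y\|_h/\ell}$. The kernel of $w\mathcal Tw^{-1}-\mathcal T$ is $O(k\bar K/\ell)$, so its norm is $O(1/\ell)$ by Schur's test. Since $I-2\mathcal T/n$ is a contraction for $\|\cdot\|_\diamond$,
$$
\|wg_n\|_\diamond\le\{1+C/(n\ell)\}\|wg_{n+1}\|_\diamond .
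$$
Hence $\|wg_n\|\lesssim\|wF\|$ for all $n$. Cauchy–Schwarz and (S1) give $|\mathcal Tg(y)|\lesssim\sqrt k\,\|wg\|$. From $g_n=F-\sum_{j=n}^{N-1}(2/j)\mathcal Tg_{j+1}$, we conclude that
$$
|g_n(y)|\le|F(y)|+C\ell\sqrt k\,\|wF\|.
$$
As $\|F\|_\infty\lesssim\omega$, (S1) gives $\|g_n\|_\infty\lesssim\Lambda\omega$. Under (A4b), use (S11) and $w(x)e^{-b(x)}\le e^{-b(y)/(2\ell)}w(x)^{1/2}$ to obtain the sharper bound
$$
|g_n|\lesssim\Lambda\{h^2+he^{-b/(2\ell)}\}.\tag{S12}
$$

Let $\zeta_n=M_n/(nf)-1$, so that $\mathbb E\zeta_n(x)^2\lesssim k/n$. For bounded $g$,
$$
\sum_{j\le n}s_j\mathcal Tg(X_j)=n\int g\,\delta_n(1+\zeta_n)\,dP .
$$
Telescoping $\sum_{j\le n}s_jg_n(X_j)$ in $n$ therefore gives
$$
\begin{aligned}
\sum_js_jF(X_j)-\sum_js_j^\circ g_j(X_j)
={}&\sum_{n=1}^{N-1}\Big\{(\psi_ng_{n+1})(X_{n+1})-\int\psi_ng_{n+1}\,dP\Big\}\\
&+\sum_{n=1}^{N-1}\int g_{n+1}(\psi_n+2\delta_n+2\delta_n\zeta_n)\,dP .
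\end{aligned}
$$
The first sum is a martingale when covariates are revealed sequentially. By (S5), its variance is at most a constant times
$$
\Lambda^2\omega^2m\ell=o(N).\tag{S13}
$$
Under (A4a) this is immediate. Under (A4b) it follows from $mh^2\le N^{1/2}$.

By (S3), the integrand in the second sum is at most $|g_{n+1}|(\rho_n+3\delta_n^2+\zeta_n^2)$ in absolute value. Lemma S1 gives $\sum_n\sup_x\mathbb E(\rho_n+\zeta_n^2)\lesssim m\ell$. With (S5), the second sum has expected absolute value $O(\Lambda\omega m\ell)$. This is $o(\sqrt N)$ under (A4a).

Under (A4b) we need one more estimate:
$$
\sum_{n\le t<2n}\mathbb E\int e^{-b/(2\ell)}\delta_t^2\,dP\lesssim\ell n\min(h\chi_n,\chi_n^2)\lesssim\ell\,(k+mh^{2-2/p}).\tag{S14}
$$
The bound by $n\chi_n^2$ is Lemma S2 with $w=1$. If $\chi_n\le1$, the bound by $\ell nh\chi_n$ is Lemma S2 with $w^2=e^{-\eta b}$ and $\eta=\chi_n/(2\ell)$. If $\chi_n>1$, it follows from $\delta_t^2\le1$. The last step uses $\min(ha^{p/2},a^p)\le h^{2-2/p}a$ with $a=m/n$.

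Combine (S12) with (S14), sum over dyadic blocks, and note that $hk\lesssim mh^2$. The second sum then has expected absolute value $O(\Lambda\ell^2mh^{3-2/p})$. At $p=2$ we have $mh^2\le N^{\gamma(d+2)/(d+4)}$, and this exponent is strictly below $1/2$. The bound is therefore $o(\sqrt N)$ for $p$ close enough to $2$. ∎

**Lemma S5 (Conditional central limit theorem).** *Under (A4), the leading terms in (S6) and (S7), multiplied by $(N/v_N)^{1/2}$ and $(N/\tilde v_N)^{1/2}$ respectively, converge conditionally to $\mathcal N(0,1)$.*

*Proof.* By Lemma S4, $N$ times the leading term of (S6) equals
$$
\sum_j\{2s_ju(X_j)\varepsilon_j(Z_j)+s_j^\circ g_j(X_j)\}+o_p(\sqrt N).
$$
Given $X_{1:N}$, the summands are martingale differences with conditional $q$th moments $O(\Lambda^q)$. Their conditional variances are
$$
(2u^2\sigma_+^2+g_j^2)(X_j)+O(|\bar s_j|+\Lambda^2\omega^2\bar s_j^2).
$$
By (S5), (S13), Lemma S4, and Chebyshev's inequality, these average to $v_N+o_p(1)$. The Lyapunov ratio is $O(\Lambda^qN^{1-q/2})\to0$.

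A martingale difference array whose conditional variances sum to $1+o_p(1)$ and which satisfies the Lyapunov condition has a standard normal limit (Hall and Heyde, 1980, Corollary 3.1). Every subsequence has a further subsequence on which these hypotheses hold conditionally for almost every covariate array. This proves the claim for (S6). For (S7), replace $(u,r)$ by $(1,\tilde r)$. ∎

### S2.5 Limits of the Variance Estimators

**Lemma S6 (Variance limits).** *The two relations in (1) hold.*

*Proof.* Let $F_j=F\{X_j,\varepsilon_j(z)\}$ satisfy $\mathbb E(|F_j|^p\mid X_j)\le C$. Then
$$
\frac1N\sum_j\mathbf 1(Z_j=z)F_j=\tfrac12\mathbb EF_1+o_p(1).\tag{S15}
$$
To see this, apply Lemma S3(c) to $\mathbb E(F_j\mid X_j)$. The remaining terms are martingale differences $\xi_j$, for which $\mathbb E|\sum_j\xi_j|^p\le2\sum_j\mathbb E|\xi_j|^p$ (von Bahr and Esseen, 1965).

For $z\in\{0,1\}$, the entries of $S_{zz}$ are $O(k/N)$, so $\|I-S_{zz}\|_F^2=N_z+O(k)$. By (S9) and (S15),
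$$
\hat\sigma_z^2=\int\sigma_z^2\,dP+\|\mu_z-\mathcal S\mu_z\|^2+o_p(1).
$$
On arm $z$, the concurrent-only coefficient vector is $2N^{-1}A^\top(1/G_z)$, and $\|A^\top(1/G_z)-u\|_N=o_p(1)$. By (S15), both $N\|a_1\|_2^2$ and $N\|a_0^C\|_2^2$ equal $2\|u\|^2+o_p(1)$.

Since $0\le a_0\le a_0^C$ entrywise, it remains for $\widehat V_N$ to bound the historical term. If $x$ is a point of $\mathcal X$ nearest to $X_j^H$, then $\|X_i-x\|_h\le2\|X_i-X_j^H\|_h$. Thus $K(X_i,X_j^H)\lesssim\bar K(x,X_i)$. By (A3) and (S2), $\hat\sigma_H^2\langle1,S_{H,j}\rangle\lesssim1/m$. Now $a_{H,j}=\langle W,S_{H,j}\rangle$ and $W\le\min(1,Cm\,\Xi_N/N)$, so
$$
\hat\sigma_H^2\|a_H\|_2^2\le\hat\sigma_H^2\sum_j\langle1,S_{H,j}\rangle\langle W^2,S_{H,j}\rangle\lesssim\frac{\|W\|_N^2}m=O_p\Big\{\frac{(m/N)^p}m\Big\}=o_p(N^{-1}).
$$

For $\widetilde V_N$, (S9) and (S15) give, in the norm $\|\cdot\|_N$,
$$
\tilde\varepsilon=\tilde r/2+y+o_p(1),\qquad y=e_0+e_1+s(\tilde r_1-\tilde r_0)/2 .
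$$
The matrix $S^\top$ is local, so $\|S^\top y\|_N=o_p(1)$ by Lemma S3(a). For bounded deterministic $F$, we have $S^\top F=A^\top(F/A1)$, and part (d) gives $\|S^\top F-\mathcal TF\|_N=o_p(1)$. The matrix $S^\top$ has bounded operator norm, and $\mathcal T$ is bounded for the supremum norm. The exponential series therefore gives, for fixed $t\in(0,1]$,
$$
t^{2S^\top}\tilde\varepsilon=t^{2\mathcal T}\tilde r/2+y+o_p(1).
$$
Lemma S3(c) and (S15) then yield
$$
4\|t^{2S^\top}\tilde\varepsilon\|_N^2=\|t^{2\mathcal T}\tilde r\|^2+2\int\sigma_+^2dP+\|\tilde r_1-\tilde r_0\|^2+o_p(1).
$$
The matrix $S^\top$ is conjugate to a positive semidefinite matrix through $\mathrm{diag}\{M_N(X_i)^{1/2}\}$, whose condition number is bounded on $\Omega$. Hence $t^{2S^\top}$ is bounded uniformly in $t$, and we may integrate the last display. ∎

### S2.6 Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1.* The conditions $1\le k\le m$ and $mk=o(N)$ imply the standing assumptions of Section S2.1. They also make (S8) $o_p(N^{-1/2})$. Since $\chi^2\le2m/N$,
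$$
\sqrt N\kappa\le(2mk/N)^{1/2}+\omega\sqrt N\chi^2 .
$$
Under (A4a), the last term is at most $2\omega m/\sqrt N\to0$. Under (A4b), it is of order $hk/\sqrt N+h\sqrt N(m/N)^p$. The first part tends to zero because $hk\lesssim mh^2$. At $p=2$ the second part is at most $N^a$, where
$$
a=\frac{\gamma(2d+7)}{d+4}-\frac32<\frac{2d+7}{2d+4}-\frac32\le0 .
$$
It therefore tends to zero for $p$ close to $2$. Proposition S1 and Lemmas S5 and S6 give the stated limits. The coverage claim follows, since $\tilde r_1=\tilde r_0$ for a constant effect. ∎

A floor $\epsilon_c$ on the tail probability in $\mathsf D$ affects only (S10) and (S8). It adds $O_p\{\epsilon_c(1+\sup_{\mathcal X}|\theta|)m/N\}$ to (S8). Theorem 1 is unchanged whenever this is $o_p(N^{-1/2})$, as it is for every fixed history.

*Proof of Corollary 1.* The functions $f$, $\hat\tau_H^2$, and $\sum_jK(\cdot,X_j^H)$ are continuous and positive on the compact set $\mathcal X$. Thus (A1), (A3), and (A4a) hold with $k=m=1$. The limit of $B_N$ follows from $\|S\mu_z-\mathcal S\mu_z\|_N=O_p(\nu)$. For constant means and variances, $B_N=0$, $r=0$, and $v_N=v_N^W$. ∎

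*Proof of Theorem 2.* Condition (A1) holds with $k\asymp N_H^{d/(d+4)}$, and $mk\asymp N_H^{1/\gamma_d}=o(N)$. Case 1 satisfies (A4a) with $\omega=0$, and case 2 satisfies (A4b). Since $h\to0$, (S11) shows that $u-1$, $r$, $\tilde r$, and $\mu_z-\mathcal S\mu_z$ tend to zero in $L^2(P)$. Each of $v_N$, $\tilde v_N$, and $v_N^W$ is therefore $2\int\sigma_+^2dP+o(1)$, and Theorem 1 applies. ∎

### S2.7 Proof of Theorem 3

Write $Y_j^H=\beta(k/m)^{1/2}+\sigma_N\xi_j$ with standard normal $\xi_j$. Scott's bandwidths are $12^{-1/2}N_H^{-1/(d+4)}\{1+o_p(1)\}$.

With $K_j=K(x,X_j^H)$, consider the sums over $j$ of $K_j$, $K_j^2$, $K_j\xi_j$, and $K_j\xi_j^2$. Each differs from its expectation by $o_p(N_H/k)$, uniformly over $x\in\mathcal X$ and over bandwidths within a factor two of the value above. This follows from Bernstein's inequality on a grid of polynomial size in $(x,h)$, because $N_H/k$ is a positive power of $N_H$ and the derivatives of the sums are polynomially bounded in probability. Hence, with $f_2(x)=\int K(x,y)^2dP(y)$,
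$$
\hat\sigma_H^2(x)=\sigma_N^2\{1+o_p(1)\},\qquad \hat\tau_H^2(x)=\frac{f_2(x)}{mf(x)^2}\{1+o_p(1)\}
$$
uniformly in $x$. Also $\hat\sigma_H^2=\sigma_N^2\{1+o_p(1)\}$.

Thus (A1) and (A3) hold with fixed constants, with probability tending to one. Our lemmas hold for every deterministic sequence of such histories, so they hold uniformly over them and apply here. Moreover, $\omega=0$ and $B_N=\Delta_N=0$. By (S6), (S11), and Lemmas S5 and S6,
$$
N\widehat V_N\xrightarrow{p}4,\qquad \sqrt N\,\widehat\Delta_N^C=2\xi_N'+O_p(\sqrt k\,\chi),\qquad \xi_N'\xrightarrow{d}\mathcal N(0,1).
$$
The remainder satisfies $k\chi^2=(mk/N)\{k/m+(m/N)^{p-1}\}=o(mk/N)$. By (S8), it suffices to prove
$$
\frac1N\sum_{i\le N}H_i\xrightarrow{p}2J(\beta),\qquad H_i=\frac N{\sqrt{mk}}\{W(\theta-\hat\mu_0)\}(X_i).\tag{S16}
$$

Let $t_H(x)=\theta(x)/[\sigma_N\{\sum_jS_{H,j}(x)^2\}^{1/2}]$. Given the historical covariates, this is a Gaussian field with unit variance. The identity $K(x,t)K(y,t)=e^{-\|x-y\|_h^2/4}K\{(x+y)/2,t\}^2$ shows that its correlations are $O(e^{-\|x-y\|_h^2/4})$. Where $b(x)\to\infty$, Gaussian integration gives $f_2/f^2\sim\{(4\pi)^{d/2}h_1\cdots h_d\}^{-1}\sim k$, so its mean tends to $\beta$.

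Consequently, $t_H(X_1)$ and $t_H(X_2)$ converge jointly to independent $\mathcal N(\beta,1)$ variables. With $\Psi(t)=t\mathbf 1(|t|\le t_0)$, convergence of the first two moments gives
$$
\frac1N\sum_i\Psi\{t_H(X_i)\}\xrightarrow{p}J(\beta).\tag{S17}
$$

Let $I$ be uniform on $\{1,\dots,N\}$ and independent of the data, and evaluate all functions at $X_I$. Apply Lemma S3(a) and (d) to the kernels $K$ and $K^2$, and apply part (a) also to the noise vector $\{\mathbf 1(Z_j=0)(\varepsilon_j(0)^2-1)\}_j$. This gives $n_{0,N}^{\rm eff}=\{1+o_p(1)\}N/(2k)$ and $\hat\sigma_{0,N}^2=1+o_p(1)$. Therefore
$$
\hat\tau_{0,N}^2=\frac{2k}N\{1+o_p(1)\},\qquad \mathrm{SE}_N^2=\frac km\{1+o_p(1)\},\qquad R^F=1+o_p(1).
$$
By (S9), $\hat\mu_0=O_p(\nu)=o_p(\mathrm{SE}_N)$. Thus $t=(\theta-\hat\mu_0)/\mathrm{SE}_N$ equals $t_H+o_p(1)$, and
$$
H_I=\frac N{\sqrt{mk}}\,\frac{\hat\tau_{0,N}^2}{\mathrm{SE}_NR^F}\,te^{-D^F}=\{2+o_p(1)\}\,te^{-D^F}.
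$$

The marginal $t$ statistic equals $\sqrt k\{\beta+o_p(1)\}$ in absolute value, so $D^G\to\infty$ in probability. We have $e^{-D^F}=1$ when $|t|\le t_0$, and $e^{-D^F}\to0$ uniformly over $|t|\ge t_0+\epsilon$ for each $\epsilon>0$. The limit law of $t_H$ has no atom at $\pm t_0$, so $H_I-2\Psi\{t_H(X_I)\}\to0$ in probability.

By (S10), $|H_I|\lesssim\Xi_N(X_I)$ on an event whose probability tends to one, and this bound is uniformly integrable on $\Omega$. Hence $N^{-1}\sum_i|H_i-2\Psi\{t_H(X_i)\}|=o_p(1)$. Together with (S17), this proves (S16) and the theorem. ∎
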